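# Exact state augmentation for constrained and degenerate multivariate autoregressive state-space (MARSS) models: constructions and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report examines how far the closed-form EM algorithm of Holmes (2013) for MARSS models can be extended by adding hidden states that leave the family of data distributions unchanged. The augmented models are recursive and Gaussian. Their estimated autoregressive coefficients occur only in rows with an error term, and their error variance consists of a fixed block and a freely scalable block. A constraint vec(Q) = f + Dq on an m × m variance matrix can be represented exactly in this class if and only if the span of D contains a positive semi-definite matrix on whose null space the quadratic form of Q is fixed. In that case O(m³) equations suffice, and the M step is one least-squares fit and one mean square. The condition admits every linear structure (f = 0), including Toeplitz matrices and arbitrary patterns of zero covariances, and it excludes correlation matrices. Elements of B in rows without process error can also be updated in closed form, provided that the observation variance has an estimated full-rank component and the other variances satisfy the condition. For fixed dimensions and a fixed number of parameters, this takes O(T²) equations for a series of length T. The order is optimal in the class. For y(t) = bᵗ + v(t) with white noise v and T ≥ 3, the least number of error terms is exactly T(T−1) when the noise variance is estimated, and there is no augmentation when it is known.

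## 1 Overview

Holmes (2013) derives EM update equations for MARSS models with linearly constrained parameter matrices. Two main restrictions remain in that derivation. The variance matrices must come from a short list of patterns (section 5.8 of that report), and the elements of $B$ in rows with no process error must be fixed (sections 7.2 and 8.5). Both restrictions refer to one choice of hidden states. A different choice can give the same distributions for the data and an easier M step. This report asks which restrictions can be removed in this way, and at what cost.

The variance matrices are treated first. Theorem 1 gives a necessary and sufficient condition for a constraint to be reachable within the class of models defined in section 1.2. Theorem 2 then removes the restriction on $B$ when the observation variance has an estimated full-rank component. Theorem 3 shows that the size of this second construction has the best possible order in the length of the series.

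Embedding a patterned variance matrix in a larger matrix with explicit estimates is due to Rubin and Szatrowski (1982), and Malley (1994) developed the method using Jordan algebras. Such embeddings can miss part of the model. Circulants of a fixed order do not reach all Toeplitz matrices (Dembo et al., 1989), and the usual hidden-factor model reaches all matrices with a given pattern of zeros only when the pattern is chordal (Drton and Yu, 2010). The construction given here reaches the whole of every linear structure. Section 4.4 shows that no Jordan algebra embedding does so, even for $3\times3$ Toeplitz matrices. For singular state equations, Solo (2003) works with a perturbed model of full rank. Umenberger et al. (2016) take the disturbances as the hidden data, which gives a non-convex M step that they replace by a semidefinite program. Here the model is unchanged and the M step is exact.

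Three ideas are borrowed. Products of parameters are formed with auxiliary variables, as with the phantom variables of Rindskopf (1984). Observation noise is moved into the hidden data, as in Feder and Weinstein (1988). Unidentified parameters are allowed, as in Liu et al. (1998). Phantom variables have no error terms, which is exactly the situation that EM cannot handle. The work below lies in giving each auxiliary variable an error term and keeping the total effect of these errors inside the model for *every* parameter value.

### 1.1 The MARSS model

For $t=1,\dots,T$, the model is

$$
\begin{aligned}
x_t&=B_tx_{t-1}+u_t+G_tw_t, & w_t&\sim \mathrm{MVN}(0,Q),\\
y_t&=Z_tx_t+a_t+H_tv_t, & v_t&\sim \mathrm{MVN}(0,R),\\
x_0&=\xi+Fl, & l&\sim \mathrm{MVN}(0,\Lambda).
\end{aligned}\tag{1}
$$

The state has length $m$, the observation has length $n$, and all errors are independent. The multipliers $G_t$, $H_t$ and $F$ are fixed. Each has full column rank or is absent, and each may have zero rows.

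For a variance constraint, let $Q(q)$ be the symmetric matrix with $\mathrm{vec}\,Q(q)=f+Dq$. The *constraint set* $\mathcal Q$ consists of the positive definite matrices of this form, and is assumed to be non-empty. Its *direction space* $\mathcal L$ consists of the matrices $Q(q)-Q(0)$.

### 1.2 Augmented models

Stacking all the variables of a MARSS model in time order gives

$$
z=A(\beta)z+c(\beta)+Gw,\qquad w\sim\mathrm{MVN}(0,\Omega),\qquad y=Pz.\tag{2}
$$

Here $\beta$ ranges over $\mathbb R^k$, $A$ and $c$ are affine in $\beta$, and $A(\beta)$ is strictly lower triangular. The matrices $P$ and $G$ are fixed, and missing values simply remove rows of $P$. The matrix $G$ has full column rank $p$, which is the *number of error terms*.

Model (2) is called **admissible** if the following two conditions hold.

- **(A1)** The columns of $A(\beta)-A(0)$ lie in the column space of $G$.
- **(A2)** $\Omega=\mathrm{diag}(\Omega_0,\Omega_1)$, where $\Omega_0$ is fixed and positive definite. The block $\Omega_1$ ranges, independently of $\beta$, over a set of positive definite matrices that is closed under multiplication by positive numbers. Either block may be absent.

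Condition (A1) is the basis-free form of Holmes's rule that $B$ and $Z$ are fixed in rows without an error term. Condition (A2) holds for all the variance patterns on her list, including time-varying ones. Nothing further is required of $c$, so estimated initial states and deterministic trends are allowed. A negative result for admissible models therefore applies to any MARSS model obeying these rules, whatever its number of states or time steps.

The constructions use a much smaller class. A **least-squares model** is an admissible model with $G=I$ and $\Omega$ diagonal whose scalar equations are divided into groups. Each group has its own error variance, fixed or estimated, and each element of $\beta$ occurs in only one group.

A model **represents** a family of normal distributions if the distributions of $y$, as the parameters vary, are exactly the members of that family.

## 2 The EM algorithm for least-squares models

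Since $\det(I-A(\beta))=1$, the joint log-likelihood of a least-squares model is a sum over groups. Take a group with $N$ equations, variance $\varepsilon$ and coefficients $\beta$. Its residual vector has the form $Y(z)-X(z)\beta$, where $Y$ and $X$ are affine in $z$. Its part of the expected log-likelihood is

$$
-\frac N2\log\varepsilon-\frac1{2\varepsilon}\,\mathbb E\|Y-X\beta\|^2 .
$$

The expectation is conditioned on the data and the current parameters, and it needs only the conditional mean and variance of $z$. The update equations are

$$
\mathbb E[X^\top X]\,\beta_{\rm new}=\mathbb E[X^\top Y],\qquad
\varepsilon_{\rm new}=\frac1N\,\mathbb E\|Y-X\beta_{\rm new}\|^2,\tag{3}
$$

with the second omitted if the variance is fixed. These are Holmes's $B$, $u$ and diagonal $Q$ updates applied to the stacked model. The first does not involve $\varepsilon$, so together they give the joint maximum.

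The likelihood cannot decrease under (3), and a fixed point is a stationary point of the likelihood (Dempster et al., 1977). In Theorems 1 and 2, the map from the augmented parameters to the original ones is a submersion, meaning that its derivative is everywhere onto. By the chain rule, an augmented parameter is stationary exactly when its image is. The same holds for local maxima, because a submersion is continuous and open. The extra parameters thus create no false stationary points or local maxima.

## 3 Matrix relations needed for the derivations

Let $\mathcal J_n$ consist of $I_n$ and, for each $i<j$, the matrix with $1$ in position $(i,j)$, $-1$ in position $(j,i)$, and zeros elsewhere. The following matrix form of Lagrange's identity is well known (see, for example, Werner and Holevo, 2002).

**Lemma 1.** *For any symmetric $n\times n$ matrix $H$,*

$$
\sum_{J\in\mathcal J_n}JHJ^\top=\mathrm{tr}(H)\,I .
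$$

*Proof.* The term for $i<j$ has $h_{jj}$ at $(i,i)$, $h_{ii}$ at $(j,j)$, and $-h_{ij}$ at $(i,j)$ and $(j,i)$. These terms add to $\mathrm{tr}(H)I-H$. ∎

In model (2), $y$ has mean $\mu$ and variance $\Sigma$ given by

$$
\mu=P(I-A(\beta))^{-1}c(\beta),\qquad \Sigma=\Gamma\Omega\Gamma^\top,\qquad \Gamma=P(I-A(\beta))^{-1}G .
$$

Both $\mu$ and $\Gamma$ are polynomial in $\beta$. The next lemma is the source of both negative results.

**Lemma 2.** *Take an admissible model in which $y$ has length $n$ and $\Sigma$ is non-singular, and hold $\Omega$ at one value.*

*(a) $\inf_\beta\det\Sigma>0$.*

*(b) On a line $\beta=s\beta_*$, let $d$ be the largest degree in $s$ of an element of $\Gamma$. Then*

$$
\deg\mu\le d+2,\qquad \deg\mathrm{tr}\,\Sigma=2d,\qquad \deg\det\Sigma\le2(p-n).
$$

*Proof.* Put $\Pi=(I-A(0))^{-1}$. Replacing $G$ by $GM$ and $w$ by $M^{-1}w$, for a fixed invertible $M$, changes neither $\Sigma$ nor $d$. We may therefore assume that the first non-zero elements of the columns of $\Pi G$ lie in strictly increasing rows.

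By (A1), $A(\beta)-A(0)=GC(\beta)$ with $C$ linear. Let $K=C(\beta)\Pi G$, a $p\times p$ matrix that is linear in $\beta$. Then

$$
\Pi G\,K=\Pi\,(A(\beta)-A(0))\;\Pi G .
$$

The matrix $\Pi(A(\beta)-A(0))$ is strictly lower triangular. So column $j$ of $\Pi GK$ vanishes down to and including the row where column $j$ of $\Pi G$ starts. It can then involve only columns $j+1,\dots,p$ of $\Pi G$. Hence $K$ is strictly lower triangular.

From $(I-A(\beta))\Pi G=G(I-K)$ we obtain

$$
\Gamma=XU,\qquad X=P\Pi G,\qquad U=(I-K)^{-1}.
$$

Here $X$ is fixed and has full row rank, and $U$ is lower triangular with unit diagonal.

For (a), apply fixed row operations to $X$ so that its rows have their last non-zero elements, all equal to 1, in columns $j_1<\dots<j_n$. This multiplies $\det\Sigma$ by a positive constant. Multiplication on the right by $U$ keeps the position and value of the last non-zero element of each row. The minor of $XU$ on columns $j_1,\dots,j_n$ is therefore 1. The Cauchy–Binet formula gives $\det(\Gamma\Gamma^\top)\ge1$, and so $\det\Sigma\ge\lambda_{\min}(\Omega)^n$.

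For (b), the identity $(I-A(\beta))^{-1}=\Pi+(I-A(\beta))^{-1}GC(\beta)\Pi$ gives

$$
\mu=P\Pi c(\beta)+\Gamma\,C(\beta)\,\Pi c(\beta),
$$

which proves the first claim. The second holds because $\Omega$ is positive definite.

For the third, Cauchy–Binet writes $\det\Sigma$ as a sum of squares of terms $\det(XUY)$, where $Y$ consists of $n$ columns of $\Omega^{1/2}$. Since $\det(I-K)=1$,

$$
\det(XUY)=\pm\det\begin{bmatrix}I-K&Y\\X&0\end{bmatrix}.
$$

Each non-zero term in the expansion of this determinant takes $n$ factors from $X$ and $n$ from $Y$. Only $p-n$ factors come from $I-K$, so its degree in $s$ is at most $p-n$. ∎

## 4 Constrained variance matrices

The condition that decides whether a constraint can be reached is the following.

> **(C)** There is a positive semi-definite $E\in\mathcal L$ such that, for every vector $a$ with $Ea=0$, the variance $a^\top Qa$ is the same for all $Q\in\mathcal Q$.

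**Theorem 1.** *Let $\mathcal Q$ be a constraint set of $m\times m$ matrices.*

*(a) If (C) holds, the family $\{\mathrm{MVN}(0,Q):Q\in\mathcal Q\}$ is represented by a least-squares model with at most $13m^3$ equations. All its estimated quantities belong to one group, and the map from its parameters onto $\mathcal Q$ is a submersion.*

*(b) If (C) fails, the variance matrices of an admissible model cannot make up $\mathcal Q$, or even a dense subset of $\mathcal Q$.*

Condition (C) holds whenever $\mathcal L$ contains a positive definite matrix, and so whenever $f=0$. A fixed matrix satisfies it with $E=0$. The following patterns are outside Holmes's list but satisfy (C):

$$
\begin{bmatrix}q_1&q_2&q_3\\q_2&q_1&q_2\\q_3&q_2&q_1\end{bmatrix},\qquad
\begin{bmatrix}q&0.3\\0.3&q\end{bmatrix},\qquad
\begin{bmatrix}1&q_1\\q_1&q_2\end{bmatrix}.
$$

The following patterns fail (C):

$$
\begin{bmatrix}1&q\\q&1\end{bmatrix},\qquad
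\begin{bmatrix}1&q_1&0\\q_1&q_2&0\\0&0&q_1\end{bmatrix}.
$$

For the correlation matrix, the only choice is $E=0$. For the last matrix, $E$ can be non-zero only in position $(2,2)$, and the third variance is not constant. In that example every linear combination has a constant or an unbounded variance, so the obstruction is more than a matter of boundedness.

### 4.1 Derivation of the augmented model

If $E=0$, then $\mathcal Q$ is a single matrix and part (a) is immediate. Otherwise let $\rho$ be the rank of $E$. After a change of basis, (C) gives

$$
E=\begin{bmatrix}0&0\\0&I_\rho\end{bmatrix},\qquad
Q(q)=\begin{bmatrix}I&Q_{10}^\top\\Q_{10}&Q_{11}\end{bmatrix},
$$

with $Q_{10}$ and $Q_{11}$ affine in $q$. The first block row and column are absent if $\rho=m$.

The coefficients of the augmented model are $q$, a $\rho\times\rho$ matrix $V$, and two scalars $\sigma$ and $\tau$. All are unrestricted. In particular, $Q(q)$ need not be positive definite. Put

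$$
X=[\,Q_{10}\;\;V\,],\qquad \Delta=XX^\top-Q_{11},
$$

$$
(\sigma_1,\tau_1)=(\sigma,\tau),\qquad(\sigma_2,\tau_2)=(1-\sigma\tau,\,1).
$$

The matrix $XX^\top$ is easy to produce as a variance, but it misses $Q_{11}$ by $\Delta$. The identity $\sigma_1\tau_1+\sigma_2\tau_2=1$ will be used to cancel $\Delta$. When $\Delta=0$, the cost of the cancellation is proportional to $\sigma^2+(1-\sigma\tau)^2$. This is the standard example of a positive polynomial with infimum zero (see Fernando and Gamboa, 2003).

The first group of equations has variance 1 and no coefficients. It defines independent standard normal vectors $\omega$, of length $m$, and $\omega_{iJ}$, of length $\rho$, for $i=1,2$ and $J\in\mathcal J_\rho$.

The second group has the estimated variance $\varepsilon$. Here and in the rest of the report, each occurrence of $e$ denotes a new independent $\mathrm{MVN}(0,\varepsilon I)$ error. The equations are

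$$
\begin{aligned}
z_0&=X\omega+e, & s_{iJ}&=\tau_i\,\omega_{iJ}+e,\\
z_1&=\sigma\omega_{1I}+e, & s'_{iJ}&=X^\top s_{iJ}+e,\\
z_2&=\tau\omega_{2I}+e, & s''_{iJ}&=Xs'_{iJ}-Q_{11}s_{iJ}+e,\\
z_3&=\omega_{2I}-\sigma z_2+e.
\end{aligned}\tag{4}
$$

Every right side is affine in $(q,V,\sigma,\tau)$. The output $y$ has two parts. The part $y^{(0)}$ is the first $m-\rho$ elements of $\omega$, and

$$
y^{(1)}=z_0+\frac1{\sqrt2}\Big(z_1+z_3-\sum_{i,J}Js''_{iJ}\Big).
$$

This is a least-squares model. Since $|\mathcal J_\rho|\le m^2$, its number of equations is

$$
m+4\rho+2|\mathcal J_\rho|(3\rho+m)\le13m^3 .
$$

**The variance of the output.** The part of $y^{(1)}$ that comes from the first group is

$$
X\omega+\frac1{\sqrt2}\sum_{i=1}^2\Big((\sigma_iI-\tau_i\Delta)\,\omega_{iI}-\tau_i\sum_{J\ne I}J\Delta\,\omega_{iJ}\Big).
$$

Its covariance with $y^{(0)}$ is $Q_{10}$. By Lemma 1 applied to $\Delta^2$, its variance is

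$$
XX^\top+\frac12\sum_{i=1}^2\big(\sigma_i^2I-2\sigma_i\tau_i\Delta+\tau_i^2\,\mathrm{tr}(\Delta^2)I\big)=Q_{11}+\varphi I,
$$

where

$$
\varphi=\tfrac12\big[\sigma^2+(1-\sigma\tau)^2+(1+\tau^2)\,\mathrm{tr}(\Delta^2)\big].
$$

Now consider the errors $e$. Their contributions to the different $s''_{iJ}$ are independent, and each has variance $\varepsilon(\Delta^2+XX^\top+I)$. Lemma 1 turns the sum of these variances into a multiple of $I$. The contributions to $z_0$, $z_1$ and $z_3$ have variances $\varepsilon I$, $\varepsilon I$ and $\varepsilon(1+\sigma^2)I$. The errors therefore add $\varepsilon\eta I$ to the variance of $y^{(1)}$, where

$$
\eta=2+\sigma^2/2+\mathrm{tr}(\Delta^2+XX^\top+I)>0 .
$$

Altogether,

$$
\mathrm{var}(y)=Q(q)+(\varphi+\varepsilon\eta)E.\tag{5}
$$

This matrix satisfies the constraint because $E\in\mathcal L$. It is positive definite because $y^{(0)}$ has variance $I$ and $y^{(1)}$ contains an independent component with variance $\varepsilon\eta I$. So $\mathrm{var}(y)\in\mathcal Q$ for all parameter values.

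**Every member of $\mathcal Q$ occurs.** Given $Q\in\mathcal Q$, choose $\delta>0$ so that $Q-\delta E$ is positive definite, and choose $q$ with $Q(q)=Q-\delta E$. The Schur complement $Q_{11}-Q_{10}Q_{10}^\top$ is positive definite, so it equals $VV^\top$ for some $V$. This makes $\Delta=0$. Take $\sigma=\sqrt\delta$ and $\tau=1/\sigma$, which gives $\varphi=\delta/2$, and take $\varepsilon=\delta/(2\eta)$. Then (5) equals $Q$.

**The map is a submersion.** The derivative of (5) with respect to $\varepsilon$ is $\eta E$. The derivative with respect to $q_j$ is $\partial Q(q)/\partial q_j$ plus a multiple of $E$. These matrices span $\mathcal L$, which completes the proof of Theorem 1(a). ∎

### 4.2 Derivation of the obstruction

Suppose that (C) fails, and that the variance matrices of some admissible model form a dense subset of $\mathcal Q$.

Let $E$ be a positive semi-definite member of $\mathcal L$ of largest rank. It is singular, since (C) fails. Let the columns of $W$ be a basis of its null space. Every positive semi-definite $E'\in\mathcal L$ satisfies $E'W=0$, since otherwise $E+E'$ would have larger rank than $E$.

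Split $\Gamma=[\Gamma_0\;\Gamma_1]$ to match (A2). For every $s>0$,

$$
\Gamma_0\Omega_0\Gamma_0^\top+s\,\Gamma_1\Omega_1\Gamma_1^\top\in\mathcal Q .
$$

Thus $\Gamma_1\Omega_1\Gamma_1^\top$ is a positive semi-definite member of $\mathcal L$, and it annihilates $W$. The variance of $W^\top y$ therefore does not depend on $\Omega_1$. Lemma 2(a), applied to $W^\top y$, gives a $\delta>0$ such that $\det(W^\top\Sigma W)\ge\delta$ for all parameter values. By density,

$$
\det(W^\top QW)\ge\delta\qquad\text{for all }Q\in\mathcal Q.\tag{6}
$$

Because (C) fails, there is an $L\in\mathcal L$ with $W^\top LW\ne0$. Changing its sign if necessary, assume that $W^\top LW$ has a negative eigenvalue. Fix $Q_0\in\mathcal Q$. There is a finite $s_0>0$ such that $W^\top(Q_0+sL)W$ is positive definite for $0\le s<s_0$ and singular at $s_0$.

For each $s$ in $[0,s_0)$, the matrix $Q_0+sL+\lambda E$ is positive definite when $\lambda$ is large. To see this, take the Schur complement in a basis where $E=\mathrm{diag}(0,I)$. This matrix belongs to $\mathcal Q$, and its $W$ block is $W^\top(Q_0+sL)W$. Letting $s$ increase to $s_0$ contradicts (6). This proves Theorem 1(b). ∎

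### 4.3 Use inside a MARSS model

Suppose that $\mathcal L$ contains a positive definite $E$, as it does when $f=0$. Then

$$
\mathcal Q=\{Q'+\varepsilon'E:\ Q'\in\mathcal Q,\ \varepsilon'>0\}.
$$

In (1), write $w_t=w_t'+E^{1/2}w_t''$. Generate $w'_t$ by an independent copy of (4) at each time, with shared parameters, and give $w''_t$ the variance $\varepsilon'I$.

The original rows keep error terms spanning the same space as before, so the elements of $B$ that could be estimated still can be. The new error variances are diagonal. The auxiliary variables form only four layers, so they can be started four steps ahead and carried in the state like the lags of an autoregression. Any such constraint on $Q$ thus costs $O(m^3)$ extra states, independent of $T$. The same applies to $R$, with $n$ in place of $m$.

### 4.4 Special case: Toeplitz matrices

The estimated coefficients in (4) cannot be replaced by a fixed multiplier acting on a larger patterned matrix. The classical patterns with explicit estimates are linear spaces $\mathcal K$ of symmetric matrices that contain $I$ and are closed under squaring, that is, Jordan algebras (Szatrowski, 1980; Jensen, 1988). Suppose that the positive definite $3\times3$ Toeplitz matrices were exactly the matrices $G\Omega G^\top$, with $G$ fixed and $\Omega$ positive definite in such a space, of any order.

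The space $\mathcal K$ contains the spectral projections of its members. So a functional $\mathrm{tr}(SQ)$ is non-negative on these matrices exactly when the orthogonal projection of $G^\top SG$ on $\mathcal K$ is positive semi-definite. The dual of the Toeplitz cone would then be defined by a linear matrix inequality. Every face of such a set is exposed (Ramana and Goldman, 1995).

However, the positive semi-definite Toeplitz matrices are those with elements $\int\cos(j\theta)\,d\nu$, $j=0,1,2$, for a positive measure $\nu$. With $x=\cos\theta$, the dual cone consists of the quadratics that are non-negative on $[-1,1]$. The non-negative multiples of $(1-x)^2$ form a face of this cone. That face is not exposed, because any $\nu$ that annihilates $(1-x)^2$ also annihilates $1-x$. Hence there is no such embedding.

## 5 Degenerate variance models

When a row of $G_t$ is zero, the hidden states satisfy an exact equation involving that row of $B_t$. EM with those hidden states cannot move the row. This is why Holmes fixes both the deterministic and the indirectly stochastic rows of $B$. With other hidden states, both kinds of row can be estimated.

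**Theorem 2.** *In model (1), suppose that:*

- *$B_t$, $u_t$, $Z_t$, $a_t$ and $\xi$ are arbitrary affine functions of one vector $\beta\in\mathbb R^k$;*
- *$Q$ and $\Lambda$, where present, range over constraint sets satisfying (C);*
- *$H_t=I$, and $R$ ranges over a constraint set whose direction space contains a positive definite matrix;*
- *$\beta$, $Q$, $R$ and $\Lambda$ vary independently.*

*Then the distributions of $(y_1,\dots,y_T)$ are represented by a least-squares model with $O(T^2)$ equations, where the constant depends only on $m$, $n$ and $k$. The map from its parameters to $(\beta,Q,R,\Lambda)$ is a submersion.*

*If $Q$ and $\Lambda$ are fixed and $R=rI$, no parameters are added. The parameters are then $(\beta,\varepsilon)$, and $r=\varepsilon h(\beta)$ for a positive polynomial $h$.*

The theorem also allows parameters to be shared between $B$, $u$, $Z$, $a$ and $\xi$.

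### 5.1 Rewriting the state and observation equations

Change the basis of the observations so that the direction space of $R$ contains $I$. As in section 4.3, write $v_t=v'_t+v''_t$, where the variance of $v'_t$ ranges over the constraint set and $v''_t$ has variance $rI$. If $R=rI$, take $v'_t=0$.

Generate $l$, $w_t$ and $v'_t$ by Theorem 1, using separate groups for the three constraints. This takes $O(T)$ equations. It remains to put an error $e$ in every row of (1) in such a way that the total effect on the data is the white noise $v''_t$. Two building blocks are needed. Both use

$$
g=\kappa\,(1+\|\beta\|^2),
$$

where the constant $\kappa>0$ is chosen below.

**Chains.** Take real skew-symmetric matrices $S_1,\dots,S_k$ of order $2^k$ that anticommute and have square $-I$. These are the classical Hurwitz–Radon matrices, obtained for example from left multiplication by the generators of a Clifford algebra. The matrix $O=\sqrt\kappa\,(I+\sum_j\beta_jS_j)$ is affine in $\beta$ and satisfies $OO^\top=gI$.

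For positive numbers $\gamma_0,\dots,\gamma_d$, set

$$
\zeta_d=e,\qquad \zeta_j=(\gamma_{j+1}/\gamma_j)^{1/2}\,O\,\zeta_{j+1}+e\quad(j=d-1,\dots,0).
$$

Then $\sqrt{\gamma_0}\,\zeta_0$ has variance $\varepsilon\big(\sum_j\gamma_jg^j\big)I$. By stacking independent chains and ignoring surplus coordinates, we get a vector of any given length with this variance. For a fixed length this takes $O(d+1)$ equations.

**Completions.** Let $M=M_0+\sum_j\beta_jM_j$, and suppose that $\kappa I-\sum_{j=0}^kM_jM_j^\top$ is positive semi-definite, with symmetric square root $M_*$. Then there is a matrix $N$, affine in $\beta$, such that

$$
MM^\top+NN^\top=gI.\tag{7}
$$

To construct it, put $\bar\beta=(1,\beta_1,\dots,\beta_k)^\top$ and write $M[\alpha]=\sum_{j=0}^k\alpha_jM_j$. Lemma 1 applied to $\bar\beta\bar\beta^\top$ gives

$$
\sum_{J\in\mathcal J_{k+1}}M[J\bar\beta]\,M[J\bar\beta]^\top=\|\bar\beta\|^2\sum_{j=0}^kM_jM_j^\top .
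$$

The term with $J=I$ is $MM^\top$. Form $N$ by placing side by side the blocks $M[J\bar\beta]$ for $J\neq I$ and the blocks $\bar\beta_jM_*$ for $j=0,\dots,k$. Then (7) holds. The size of $N$ depends only on $k$ and the size of $M$.

**The augmented equations.** For $t=0,\dots,T$, let

$$
M^{(t)}=\begin{bmatrix}B_{t+1}\\Z_t\end{bmatrix}.
$$

All terms of the observation equation at time $0$ and of the state equation at time $T+1$ are taken to be zero. Choose $\kappa$ large enough that each $M^{(t)}$ has a completion $N^{(t)}$.

Put $h_t=1+g+\dots+g^t$. Use independent chains to generate vectors $\nu_t$ with variance $\varepsilon h_tI$, and vectors $\nu'_t$ with variance $\varepsilon(2h_{T+1}-h_{t+1})I$. Both polynomials in $g$ have positive coefficients and degree at most $T+1$. Define

$$
\begin{aligned}
x^*_0&=\xi+Fl+e,\\
\begin{bmatrix}x^*_{t+1}\\y^*_t\end{bmatrix}
&=M^{(t)}x^*_t+\begin{bmatrix}u_{t+1}+G_{t+1}w_{t+1}\\a_t+v'_t\end{bmatrix}+N^{(t)}\nu_t+e .
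\end{aligned}\tag{8}
$$

The output is $y_t=y_t^*+\nu'_t$ for $t=1,\dots,T$. The chains and equations (8) form one group, with coefficients $\beta$ and variance $\varepsilon$. There are $O(T)$ chains of $O(T)$ equations each.

### 5.2 The distribution of the output

Each variable in (8) is a sum of two independent parts. The first is obtained by setting all the errors of this group to zero. It follows model (1) with $v''_t$ omitted. The second is linear in those errors, and is written $x_t^e$ or $y_t^e$.

We show by induction that $x_t^e$ has variance $\varepsilon h_tI$ and is uncorrelated with $y_0^e,\dots,y_{t-1}^e$. This holds at $t=0$. If it holds at $t$, then by (7) the stacked vector $(x_{t+1}^e,y_t^e)$ has variance

$$
\varepsilon h_t\big(M^{(t)}M^{(t)\top}+N^{(t)}N^{(t)\top}\big)+\varepsilon I=\varepsilon(gh_t+1)I=\varepsilon h_{t+1}I .
$$

In particular, $x^e_{t+1}$ is uncorrelated with $y_t^e$. The stacked vector is also uncorrelated with the earlier $y^e$, because $x_t^e$, $\nu_t$ and the new error are. This completes the induction.

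The $y_t^e$ are therefore independent, with variances $\varepsilon h_{t+1}I$. Adding $\nu'_t$ gives white noise with variance $rI$, where

$$
r=2\varepsilon\,h_{T+1}(\beta).
$$

For each $\beta$, this is a one-to-one correspondence between $\varepsilon>0$ and $r>0$. So the output has exactly the distributions of model (1). The map $(\beta,\varepsilon)\mapsto(\beta,r)$ is a diffeomorphism, and the maps supplied by Theorem 1 are submersions. This proves Theorem 2. ∎

### 5.3 A lower bound on the number of error terms

The original model has $O(T)$ error terms and the augmented model has $O(T^2)$. The increase is already necessary for one deterministic state:

$$
x_t=bx_{t-1},\qquad x_0=1,\qquad y_t=x_t+v_t,\qquad v_t\sim\mathrm N(0,r).\tag{9}
$$

**Theorem 3.** *Let $T\ge3$. Suppose that in an admissible model the mean of $y$ always has the form $(b,b^2,\dots,b^T)^\top$, and that at least two values of $b$ occur. Suppose also that its variance matrices $\Sigma$ are non-singular and have bounded condition number. Then these matrices are unbounded, and*

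$$
p\ge T(T-1).
$$

*In particular, no admissible model represents (9) with $b$ estimated and $r$ known. With both estimated, the least number of error terms in an admissible representation is exactly $T(T-1)$.*

*Proof.* The first element $\mu_1(\beta)$ of the mean is a non-constant polynomial. Choose a line $\beta=s\beta_*$ on which it is not constant, and fix $\Omega$. On this line $\mu_T=\mu_1^T$ has degree at least $T$. Lemma 2(b) gives $d\ge T-2\ge1$. The trace of $\Sigma$ has degree $2d$ and is therefore unbounded.

If all condition numbers are at most $\chi$, then

$$
\det\Sigma\ge\Big(\frac{\mathrm{tr}\,\Sigma}{\chi T}\Big)^T .
$$

So $\det\Sigma$ has degree at least $2dT$. By Lemma 2(b), its degree is at most $2(p-T)$. Hence

$$
p\ge T(d+1)\ge T(T-1).
$$

To attain the bound, evaluate each $b^t$ by its own copy of Horner's scheme. With $\delta_{tj}$ the Kronecker delta, set

$$
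\begin{aligned}
z_{t,T-1}&=\delta_{tT}\,b+\delta_{t,T-1},\\
z_{t,j}&=b\,z_{t,j+1}+\delta_{tj}+e\qquad(j=T-2,\dots,0),
\end{aligned}
$$

and let $y_t=z_{t,0}$. This model is admissible and has $T(T-1)$ error terms. The $y_t$ are independent, with means $b^t$ and common variance $\varepsilon(1+b^2+\dots+b^{2(T-2)})$. It therefore represents (9). ∎

Giving the first equation an error term as well produces a least-squares representation with $T^2$ equations.

A univariate MARSS model on the same $T$ time steps has $p\le m(T+1)+T$. An admissible representation of (9) in that form therefore needs at least $T-2$ states.

The lower bound also holds if a random walk started at zero, with estimated variance, is added to $y_t$. The variance matrices are then positive combinations of two fixed positive definite matrices, so their condition numbers are bounded.

## 6 Summary of requirements

Within the admissible class, the position is as follows.

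- The family $\{\mathrm{MVN}(0,Q):Q\in\mathcal Q\}$ can be represented exactly when (C) holds. Every linear structure qualifies, and can be used for $Q$ or $R$ with a number of extra states that does not depend on $T$.
- A variance matrix with fixed diagonal and estimated off-diagonal elements cannot be represented with any number of states.
- Under the variance assumptions of Theorem 2, all rows of $B$ can be estimated.
- The assumption of an estimated observation variance cannot be dropped from Theorem 2, and its order $T^2$ cannot be lowered.

## 7 Implementation comments

The results concern the existence and size of exact augmentations. I have not implemented them and make no claim about their speed of convergence. They add a great deal of missing data, which tends to slow EM. The parameters $q$, $V$, $\sigma$, $\tau$ and $\varepsilon$ of section 4.1 are not separately identified, so convergence should be monitored through the matrix (5). Local maxima of the original likelihood remain, and a search over starting values is still needed.

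The bound $13m^3$ has not been shown to be optimal, and the constant in Theorem 2 contains a factor $2^k$. The negative results apply to one fixed admissible model. They do not cover non-Gaussian hidden data, non-recursive systems, or augmentations that change from one iteration to the next.
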